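# Signal Rejection and Consistency of Distributed Kernel-based Robust Gradient Descent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether distributed kernel-based robust gradient descent (DKRGD) can mistake part of the regression function for outliers. We show that it can when the regression function lies outside the reproducing kernel Hilbert space, even with noiseless data. At a fixed scale parameter, the average of the truncated iterates is universally consistent if and only if the loss is unbounded. For the Welsch and Geman–McClure losses, the algorithm already diverges with the Gaussian kernel, uniform inputs on two intervals and a continuous target. Under a source condition of order $r<\frac12$, we give matching upper and lower bounds on the worst-case error in terms of the stopping time, the scale and the tail of the loss. The critical regularity is $\frac16$ for the Huber loss, $\frac14$ for the Cauchy loss and $\frac12$ for the Welsch loss. Finally, we show that truncating inside the gradient restores the least squares rate.

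**Mathematics Subject Classification (2020):** 68T05, 68Q32, 62G08, 62G20, 62G35

## 1 Introduction

Divide-and-conquer methods train an estimator on each of several machines and average the results. For kernel gradient descent with the least squares loss, learning rates are known both when the regression function belongs to the reproducing kernel Hilbert space (RKHS) [12] and when it does not [10]. To limit the effect of outliers, Guo, Hu and Shi [5] ran gradient descent on losses $l_\sigma(u)=G(u^2/\sigma^2)$, so that an observation with residual $u$ receives the weight $G'(u^2/\sigma^2)$. Meng, Mao and Guo [14] recently proved optimal rates for the distributed version of this method.

In their analysis the regression function lies in the RKHS, and $\sigma$ grows faster than the square root of the number $T$ of iterations. All residuals are $O(\sqrt T)$, so the weights become asymptotically equal. At a fixed scale the weights matter, and a weight cannot distinguish a corrupted observation from a correct one that is currently fitted badly.

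This leads to our question. *Can the algorithm discard part of the signal permanently, and for which windowing functions $G$?* One might expect that it cannot. The standing condition $G'>0$ of [14] gives every observation a positive weight, and under symmetric unimodal noise the population risk has no spurious stationary point. Nevertheless, fitting one part of the input space can push the estimator away from the data on another part, faster than the shrinking weights there pull it back.

Our contributions are as follows.

First, we characterize consistency. After truncation and averaging of the iterates, DKRGD at a fixed scale is universally consistent exactly when $G$ is unbounded. In particular, the nonconvex Cauchy loss is consistent and the Welsch loss is not.

Second, we show that the failure occurs for the Gaussian kernel. With noiseless data on two intervals, the iterates converge to the target on one interval and tend to infinity on the other.

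Third, we determine the order of the worst-case error for source exponents $r<\frac12$, apart from a logarithmic gap at one borderline exponent. We also give a modified update that removes the dependence of the rate on $G$.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 compares them with earlier work. Section 5 develops the error analysis and Section 6 proves the theorems.

## 2 Problem Setting and Algorithms

Let $\mathcal X$ be a compact metric space, and let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$ and RKHS $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$. Observations $y=f_\rho(x)+\epsilon$ are drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We denote by $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and put $L_Kf=\int f(x)K_x\,d\rho_X$.

Throughout, the windowing function satisfies the following condition:
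$$
w_1(u):=G'(u^2)\ \text{ is positive, Lipschitz and nonincreasing on }[0,\infty),\qquad w_1(0)=1. \tag{1}
$$
The normalization only rescales the step size. We take $\sigma\ge1$, since a fixed smaller scale can be absorbed into $G$, and set
$$
w(u)=w_1(u/\sigma),\qquad \psi(u)=uw(u),\qquad \ell(u)=\int_0^u\psi(v)\,dv=\tfrac{\sigma^2}{2}\big(l_\sigma(u)-l_\sigma(0)\big).
$$
The loss has *tail index* $q\in[1,\infty)$ if $w_1(u)\asymp(1+|u|)^{-q}$. It has tail index $\infty$ if $w_1$ decays faster than every power.

**Example 1.** The Huber loss, $w_1(u)=\min\{1,1/|u|\}$, and the Fair loss, $w_1(u)=(1+|u|)^{-1}$, are convex and have $q=1$.

**Example 2.** The Cauchy loss, $w_1(u)=(1+u^2/2)^{-1}$, is nonconvex and unbounded, with $q=2$.

**Example 3.** The Geman–McClure loss, $w_1(u)=(1+u^2)^{-2}$, and the Welsch loss, $w_1(u)=e^{-u^2/2}$, are bounded, with $q=4$ and $q=\infty$ respectively.

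### 2.1 Distributed robust gradient descent

The sample $D$ is split into $m$ disjoint sets $D_1,\dots,D_m$ of size $n$. For a fixed step size $0<\eta\le1$, machine $j$ computes $f_{1,D_j}=0$ and
$$
f_{t+1,D_j}=f_{t,D_j}-\frac\eta n\sum_{(x,y)\in D_j}\psi\big(f_{t,D_j}(x)-y\big)K_x. \tag{2}
$$
Replacing the sample average by the integral with respect to $\rho$ gives the *data-free sequence* $\{f_t\}$ of [14]. Let $\Pi$ denote truncation to an interval $[-M,M]$ containing the outputs. We study
$$
\bar f_{T+1,D}=\frac1m\sum_{j=1}^mf_{T+1,D_j},\qquad 
\tilde f_{T,D}=\frac1{mT}\sum_{j=1}^m\sum_{t=1}^T\Pi f_{t,D_j}.
$$
The first is the DKRGD estimator of [14]. The second is insensitive to large errors on small sets, so its inconsistency means that a nonvanishing fraction of the inputs is predicted wrongly.

### 2.2 Truncation inside the gradient

We also consider the update
$$
f_{t+1,D_j}=f_{t,D_j}-\frac\eta n\sum_{(x,y)\in D_j}\psi\big(\Pi f_{t,D_j}(x)-y\big)K_x. \tag{3}
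$$
It is used only in Theorem 4.

## 3 Main Results

At a fixed scale, some condition on the noise is needed for the robust risk to identify $f_\rho$. We use the following one.

**Assumption 1.** For some $M\ge1$, $|y|\le M$ almost surely. Given $x$, the noise $\epsilon$ is symmetric and unimodal about zero. It may vanish.

*Universal consistency* refers to all pairs $(K,\rho)$ that satisfy Assumption 1 and have $f_\rho$ in the closure of $\mathcal H_K$ in $L^2_{\rho_X}$. Limits are taken as $n\to\infty$.

**Theorem 1.** *Fix $\sigma$. Let $m=m(n)$ be arbitrary and let $T=T(n)\to\infty$.*

*(i) If $G$ is unbounded and $T\le n/\log n$, then $\mathbb E\|\tilde f_{T,D}-f_\rho\|_\rho^2\to0$ for every such pair $(K,\rho)$.*

*(ii) If $G$ is bounded, there is such a pair, noiseless and independent of $n,m,T$, with an atom $\mathsf x_0$ at which $f_\rho(\mathsf x_0)=0$ and $f_t(\mathsf x_0)\to+\infty$. Whenever $T\le2^{n^{1/3}}$,*
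$$
\mathbb E\|\bar f_{T+1,D}-f_\rho\|_\rho^2\to\infty,\qquad \liminf_{n\to\infty}\mathbb E\|\tilde f_{T,D}-f_\rho\|_\rho^2>0 .
$$

In part (ii) the algorithm starts with the correct value at $\mathsf x_0$ and is driven away from it. The kernel there is constructed for the purpose, but the same effect occurs for a standard one.

**Theorem 2.** *Let $K(x,x')=e^{-(x-x')^2/2}$, and let $\rho_X$ be uniform on the union of two disjoint nondegenerate compact intervals $A$ and $B$. Fix $\sigma$ and a loss with tail index $q>2$. There are a continuous function $f_\rho$ and a constant $c>0$ such that, for $y=f_\rho(x)$ and all $t\ge16$,*
$$
\max_A|f_t-f_\rho|\le c^{-1}e^{-c\nu(t)},\qquad \min_B\,(f_t-f_\rho)\ge c\,e^{c\nu(t)},\qquad \nu(t)=\frac{\log t}{\log\log t}. \tag{4}
$$
*For every fixed $k$ and $m\le n^k$, with probability tending to one, (4) also holds for all local estimators, and hence for $\bar f_{t,D}$, simultaneously for $16\le t\le n^k$.*

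Since $A$ and $B$ are arbitrary, every bandwidth is covered. By Theorem 1(i), $\tilde f_{T,D}$ with the Cauchy loss is consistent on the same example.

To obtain rates, we add the usual source and capacity conditions.

**Assumption 2.** $f_\rho=L_K^ru_\rho$ with $0<r<\frac12$ and $\|u_\rho\|_\rho\le1$.

**Assumption 3.** For some $0<s\le1$ and $C_0\ge1$, $\mathcal N(\lambda):=\operatorname{Tr}\big((\lambda I+L_K)^{-1}L_K\big)\le C_0\lambda^{-s}$ for all $\lambda>0$.

Let $\mathcal P$ be the class of pairs $(K,\rho)$ satisfying Assumptions 1–3.

**Theorem 3.** *Let the loss have tail index $q\in[1,\infty]$, and put*
$$
\beta=\tfrac12-r,\qquad Q=\Big(1+\frac{T^\beta}{\sigma}\Big)^{\min\{q,\,1/\beta\}} .
$$
*There are positive constants $c,C,n_0$, independent of $n,m,T,\sigma$, such that the following holds for $n\ge n_0$. If $T\le\min\{n^{1/(2r+s)},n/\log n\}$, then*
$$
\sup_{\mathcal P}\mathbb E\|\bar f_{T+1,D}-f_\rho\|_\rho^2\le C\,T^{-2r}Q,\qquad 
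\sup_{\mathcal P}\mathbb E\|\tilde f_{T,D}-f_\rho\|_\rho^2\le C\Big(T^{-2r}+\frac QT\Big). \tag{5}
$$
*If $T\le2^{n^{1/3}}$ and $q\beta\neq1$, both inequalities hold in the reverse direction with $c$ in place of $C$, even over noiseless pairs. If $q\beta=1$, the reverse inequalities hold with $Q/\log^q(2T)$ in place of $Q$.*

For least squares the corresponding order is $T^{-2r}$, so $Q$ is the factor that DKRGD loses by downweighting large residuals. At a fixed scale, Theorem 3 yields the critical exponents in the table. In the range of (5), as $T\to\infty$, the worst-case error tends to zero when $r$ is above the critical value and does not when $r$ is below it.

| Loss | $q$ | Critical $r$ for $\bar f_{T+1,D}$ | Critical $r$ for $\tilde f_{T,D}$ |
|---|---|---|---|
| General | $q$ | $q/(2q+4)$ | $\max\{0,\ 1/2-1/q\}$ |
| Huber, Fair | $1$ | $1/6$ | $0$ |
| Cauchy | $2$ | $1/4$ | $0$ |
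| Geman–McClure | $4$ | $1/3$ | $1/4$ |
| Welsch | $\infty$ | $1/2$ | $1/2$ |

Thus even the convex Huber loss has a diverging worst-case error when $r<\frac16$. At a fixed scale, the truncated estimator has the least squares order exactly when $q\le2$.

**Remark 1.** Theorem 3 also determines the scale that is needed. For $q\beta\ne1$, DKRGD has the least squares order if and only if $\sigma\gtrsim T^\beta$. For the Welsch loss, its worst-case error tends to zero if and only if $\sigma/T^{2\beta^2}\to\infty$.

**Remark 2.** The pairs attaining the lower bounds depend on $T$ and $\sigma$. If $q\beta>1$ and $\sigma$ is fixed, the proof also gives a single pair in $\mathcal P$ with the properties in Theorem 1(ii).

Our last result shows that update (3) prevents the failure.

**Theorem 4.** *Let $G$ be any function satisfying (1), and form $\tilde f_{T,D}$ from the iterates (3). Then $\tilde f_{T,D}$ is universally consistent whenever $T\to\infty$ and $T\le n/\log n$. In the range of (5),*
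$$
\sup_{\mathcal P}\mathbb E\|\tilde f_{T,D}-f_\rho\|_\rho^2\le CT^{-2r}.
$$

For bounded $m$ and $2r+s>1$, this gives the rate $|D|^{-2r/(2r+s)}$ at a fixed scale. Our upper bounds restrict $T$ through the local sample size, and do not quantify the reduction of variance by averaging. The lower bounds in Theorems 1 and 3 hold for every $m$.

## 4 Related Work

The closest papers are [5] and [14]. The latter obtains optimal rates for $r>\frac12$ and $\sigma\gtrsim T^{(p+1+r)/(2p)}$, where $p$ is the Hölder exponent of $G'$ at zero, and remarks on the case $r=\frac12$. For the online algorithm, Guo, Christmann and Shi [4] treat all $r>0$, again with a polynomially growing scale. These results need no symmetry of the noise, but their bounds do not tend to zero at a fixed scale. Theorems 1–3 show that for $r<\frac12$ the error itself need not tend to zero. The least squares benchmark in this range is given by Lin and Cevher [10].

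For convex losses, Christmann and Steinwart [2] proved risk consistency of regularized kernel estimators. Köhler [9] proved $L^p$ consistency for losses of growth order $p$, which means $L^1$ consistency for the Huber loss. Kalogridis [8] obtained $L^2$ rates for regularized convex M-estimators with targets outside the RKHS, under an embedding into $L^\infty$. Wen, Betken and Koolen [19] proved nearly optimal rates for a global minimizer of the regularized, truncated Cauchy risk. All of these concern exact minimizers. Our results concern the computed iterates, allow nonconvex losses and assume no embedding. To our knowledge, the characterization in Theorem 1 and the critical exponents above are new.

Several ingredients come from earlier work. Tracking the distance to a fixed comparison function is standard for kernel gradient methods [11], and Kakade et al. [7] combined it with a bounded link function. Truncation in misspecified kernel regression is used in [18], and inside the loss in [19]. Update (3) borrows these ideas. Lemma 2 is a form of the positivity that Mei, Bai and Montanari [13] used to exclude spurious stationary points on a bounded parameter set. In our examples the iterates leave every bounded set. The mechanism therefore differs from the trapping near bad local minima that makes gradient descent inconsistent for ReLU networks [6].

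## 5 Error Analysis

We write $P$ for integration with respect to $\rho$, and $P_n$ for the average over one local sample. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $G,\eta,M,r,s,C_0$.

### 5.1 Preliminaries

The following three lemmas are proved in the Appendix.

**Lemma 1.** *If $|y|\le M$, then $P_n\ell(f_{t,D_j}(x)-y)$ is nonincreasing in $t$, and $\sum_t\|f_{t+1,D_j}-f_{t,D_j}\|_K^2\le M^2$. In particular, $\|f_{t+1,D_j}\|_K\le M\sqrt t$.*

**Lemma 2.** *Under Assumption 1, $|\epsilon|\le M$ and $\mathbb E[\psi(u-\epsilon)\mid x]=uW_x(u)$, where $w(|u|+M)\le W_x(u)\le1$.*

Lemma 2 explains why there are no spurious stationary points. Suppose that the population gradient vanishes at $f$, and put $e=f-f_\rho$. Then $eW_x(e)$ is orthogonal to $\mathcal H_K$ in $L^2_{\rho_X}$. If $f_\rho$ lies in the closure of $\mathcal H_K$, it is also orthogonal to $e$, so $e=0$.

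**Lemma 3.** *Let Assumption 3 hold, and let $R\ge1$ and $n\ge3$. Let $\varphi_f=\varphi(f(x),x,y)$, where $|\varphi|\le b$, $\varphi$ is $b$-Lipschitz in its first argument, and $P\varphi_f^2\le bP\varphi_f$ for all $f\in\mathcal H_K$. With probability at least $1-2n^{-2}$, for all $\|f\|_K\le R$,*
$$
P\varphi_f\le2P_n\varphi_f+C_b\Delta,\qquad P_n\varphi_f\le2P\varphi_f+C_b\Delta,\qquad \Delta=\Big(\frac{R^{2s}}n\Big)^{\frac1{1+s}}+\frac{\log n}n .
$$

We also use the following consequence of [16, Lemma 5]. With probability at least $1-n^{-2}$,
$$
\|f\|_\rho^2\le4\Big(P_nf^2+\frac{27\log n}{n}\|f\|_K^2\Big)\qquad\text{for all }f\in\mathcal H_K. \tag{6}
$$

### 5.2 Bounds along the trajectory

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $n\ge3$ and $T\le n/\log n$. Let $h\in\mathcal H_K$ and*
$$
\alpha\ge\|h-f_\rho\|_\rho^2+\frac{1+\|h\|_K^2}{T}+\frac{T^s}{n}.
$$
*With probability at least $1-Cn^{-2}$, the errors $e_t=f_{t,D_j}-f_\rho$ satisfy, for $1\le i\le t\le T+1$,*
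$$
\|e_t\|_\infty\le C\sqrt{T\alpha},\qquad \frac1T\sum_{k=1}^TP_n\big[e_k^2\,w(|e_k|+M)\big]\le C\alpha, \tag{7}
$$
$$
P_n\ell(e_t)\le CP_n\ell(e_i)+C\alpha, \tag{8}
$$
$$
Pe_t^2\le CP_ne_t^2+C\alpha,\qquad P\min\{e_t^2,1\}\le2P_n\min\{e_t^2,1\}+C\alpha. \tag{9}
$$

*Proof.* Let $R=\Lambda\sqrt{T\alpha}$, where $\Lambda\ge1$ is chosen in Step 4. Until then, constants do not depend on $\Lambda$. The conditions on $\alpha$ and $T$ give $\Delta\le2\Lambda\alpha$. Put $d=h-f_\rho$. Since $Pd^2\le\alpha$ and $d^2\le CT\alpha$, Bernstein's inequality gives $P_nd^2\le C\alpha$. This bound and those below hold outside events of total probability $Cn^{-2}$. For $\|f\|_K\le R$, write $e=f(x)-f_\rho(x)$.

*Step 1: small errors.* Let $\chi$ equal $1$ on $[-3M,3M]$, vanish outside $[-4M,4M]$, and be linear in between. The functions
$$
\varphi_1=\chi(e)e^2,\quad \varphi_2=\chi(e)\,e\,\psi(e-\epsilon),\quad \varphi_3=\chi(e)\big(\ell(e-\epsilon)-\ell(\epsilon)\big),\quad\varphi_4=\min\{e^2,1\}
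$$
are bounded and Lipschitz in $e$, uniformly in $\sigma\ge1$. For $i\le3$ we have $\varphi_i^2\le C\varphi_1$, and Lemma 2 gives $P\varphi_i\asymp P\varphi_1$. Also $\varphi_4^2\le\varphi_4$. Hence Lemma 3 applies to all four functions, and
$$
cP_n\varphi_1-C\Lambda\alpha\le P_n\varphi_i\le CP_n\varphi_1+C\Lambda\alpha,\qquad i=2,3 .
$$

*Step 2: large errors.* Let $|e|\ge3M$. Then $e\psi(e-\epsilon)\ge\frac23e^2w(e-\epsilon)$. On $(0,\infty)$, $\ell$ increases and $\ell(u)/u^2$ does not increase, so $\ell(e-\epsilon)\asymp\ell(e)$. Moreover,
$$
\ell(e-\epsilon)-\ell(\epsilon)\ge\ell(2M)-\ell(M)\ge3w_1(2M)\,\ell(\epsilon).
$$
Thus $\ell(e-\epsilon)-\ell(\epsilon)\asymp\ell(e)$. Multiplying these estimates by $1-\chi(e)$ and adding those of Step 1, we get
$$
P_n[e\psi(e-\epsilon)]\ge cP_n[e^2w(e-\epsilon)]-C\Lambda\alpha, \tag{10}
$$
$$
cP_n\ell(e)-C\Lambda\alpha\le P_n[\ell(e-\epsilon)-\ell(\epsilon)]\le CP_n\ell(e)+C\Lambda\alpha. \tag{11}
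$$

*Step 3: the comparison function.* The function $\psi$ is Lipschitz on $[-5M,5M]$, where $w\ge w_1(5M)$. For $|e|\ge3M$ we have $|e-\epsilon|\le\frac43|e|$. Together these give
$$
|\psi(e-\epsilon)-\chi(e)\psi(-\epsilon)|\le C|e|\sqrt{w(e-\epsilon)}.
$$
Given the inputs and the absolute values of the noise, the signs of the noise are independent Rademacher variables. The contraction principle and the bounded differences inequality therefore yield
$$
\sup_{\|f\|_K\le R}P_n[\chi(e)\psi(-\epsilon)d]\le C\sqrt{P_nd^2}\;\frac{R+\sqrt{\log n}}{\sqrt n}\le C\Lambda\alpha .
$$
Combining these two bounds with (10) and Young's inequality, we obtain
$$
P_n[\psi(e-\epsilon)(e-d)]\ge cP_n[e^2w(e-\epsilon)]-C\Lambda\alpha\qquad\text{for all }\|f\|_K\le R. \tag{12}
$$

*Step 4: induction.* By (2),
$$
\|f_{i+1,D_j}-h\|_K^2=\|f_{i,D_j}-h\|_K^2-2\eta P_n[\psi(e_i-\epsilon)(e_i-d)]+\|f_{i+1,D_j}-f_{i,D_j}\|_K^2 .
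$$
Suppose that $\|f_{i,D_j}\|_K\le R$ for $i\le t$, where $t\le T$. Summing over $i$ and applying (12) and Lemma 1 gives
$$
\|f_{t+1,D_j}-h\|_K^2+2c\eta\sum_{i=1}^tP_n[e_i^2w(e_i-\epsilon)]\le C'\Lambda T\alpha .
$$
Choose $\Lambda$ with $1+\sqrt{C'\Lambda}\le\Lambda$. Then $\|f_{t+1,D_j}\|_K\le R$, which closes the induction and proves (7). Inequality (8) follows from (11) and Lemma 1. The first part of (9) follows from (6) applied to $f_{t,D_j}-h$, and the second from Lemma 3 applied to $\varphi_4$. ∎

By Lemma 1, an event of probability $Cn^{-2}$ contributes at most $CTn^{-2}\le C\alpha$ to the expected squared error. Also $(\Pi f_{t,D_j}-f_\rho)^2\le4M^2\min\{e_t^2,1\}$. In view of (9) and Jensen's inequality, upper bounds for $\bar f_{T+1,D}$ and $\tilde f_{T,D}$ therefore reduce, up to $C\alpha$, to bounding
$$
\bar{\mathcal E}=P_ne_{T+1}^2\qquad\text{and}\qquad\tilde{\mathcal E}=\frac1T\sum_{t=1}^TP_n\min\{e_t^2,1\}
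$$
outside such an event.

### 5.3 A construction that rejects an atom

We now build a problem in which the $k$-th atom is fitted near time $t_k$, and fitting it lifts the prediction at a distinguished atom to height $Z_k$. Choose

- times $1=t_0<t_1<t_2<\cdots$ with $t_k\ge2^k$;
- heights $Z_0=0$ and $1\le Z_1\le Z_2\le\cdots$;
- coefficients $v_0\ge0$ and $v_k>0$ for $k\ge1$, with $\sum_{k\ge0}v_k^2\le1$;
- masses $a>0$ and $p_k\ge c_0k^{-2}$ for $k\ge1$, with $c_0>0$ and $a+\sum_kp_k\le1$.

For $k\ge1$ put
$$
\mu_k=\frac{2}{\eta w_1(2)t_k},\qquad b_k=\sqrt{\frac{\mu_k}{p_k}},\qquad\theta_k^*=\frac{4Z_k}{v_k},\qquad \mathsf y_k=b_k\theta_k^* .
$$
We call the choice *admissible* if $b_k\le1$, $b_k\to0$ and $\mathsf y_k\le1$.

In a Hilbert space with orthonormal basis $\{\mathbf e_k\}_{k\ge0}$, let $\mathsf x_0=\sum_{k\ge0}v_k\mathbf e_k$ and $\mathsf x_k=b_k\mathbf e_k$ for $k\ge1$. The set $\mathcal X=\{0,\mathsf x_0,\mathsf x_1,\dots\}$ is compact, and we equip it with $K(x,x')=\langle x,x'\rangle$. Give $\mathsf x_0$ mass $a$ and output $0$, give $\mathsf x_k$ mass $p_k$ and output $\mathsf y_k$, and put the remaining mass at the origin with output $0$. Finally, define
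$$
\psi^*(u)=\sup_{v\ge u}\psi(v),\qquad S_k=4a\sum_{j=0}^kt_{j+1}\psi^*(Z_j),\qquad V_k=v_0^2+\sum_{j\ge k}v_j^2\quad(k\ge1).
$$

**Proposition 2.** *Suppose that the choice is admissible and that*
$$
V_kS_k\le Z_k\qquad\text{for }1\le k\le J. \tag{13}
$$
*Run (2) with any probability measure on $\mathcal X$, with masses $\hat a,\hat p_k$, in place of the empirical measure. Let $z_t$ be the value of the $t$-th iterate at $\mathsf x_0$. Then $z_t\ge0$ for all $t$. If $\hat a\le4a$ and $\hat p_k\ge p_k/2$ for $k\le J$, then*
$$
z_t\ge Z_k\qquad\text{whenever }t_k\le t<t_{k+1}\text{ and }k\le J. \tag{14}
$$
*Consequently, if $2t_1\le T\le2^{n^{1/3}}$, $t_J\le T+1<t_{J+1}$ and $n\ge n_0(c_0)$, then for every $m$,*
$$
\mathbb E\|\bar f_{T+1,D}-f_\rho\|_\rho^2\ge\frac{aZ_J^2}4,\qquad\mathbb E\|\tilde f_{T,D}-f_\rho\|_\rho^2\ge\frac a{16}. \tag{15}
$$

*Proof.* Write the iterate as $\langle\sum_k\theta_{k,t}\mathbf e_k,\cdot\rangle$. Put $\delta_{k,t}=\theta_k^*-\theta_{k,t}$ for $k\ge1$, and $F_t=\eta\hat a\psi(z_t)$. Then $\theta_{0,t+1}=\theta_{0,t}-v_0F_t$, and
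$$
\delta_{k,t+1}=\big(1-\eta\hat p_kb_k^2w(b_k\delta_{k,t})\big)\delta_{k,t}+v_kF_t, \tag{16}
$$
$$
z_{t+1}=\big(1-\eta\hat a\|\mathsf x_0\|^2w(z_t)\big)z_t+\eta\sum_{k\ge1}\hat p_kb_kv_k\psi(b_k\delta_{k,t}).
$$
By induction, all $z_t$ and $\delta_{k,t}$ are nonnegative. It follows that
$$
\theta_{k,t}\ge-v_k\sum_{i<t}F_i\qquad\text{for all }k\ge0. \tag{17}
$$

We prove (14) by induction on $t$, the case $k=0$ being settled. Let $t_k\le t<t_{k+1}$ with $1\le k\le J$. The induction hypothesis gives $F_i\le4a\psi^*(Z_j)$ whenever $t_j\le i<t$. Hence $\sum_{i<t}F_i\le S_k$, and for $1\le j\le k$ and $t'\le t$,
$$
\sum_{i<t'}(1-1/t_j)^{t'-1-i}F_i\le S_{j-1}+4at_j\psi^*(Z_j)\le S_j .
$$
If $\delta_{j,i}\le2\theta_j^*$, then $b_j\delta_{j,i}\le2$, so the factor multiplying $\delta_{j,i}$ in (16) is at most $1-1/t_j$. By (13), $v_jS_j\le\theta_j^*/4$. An induction on $t'\le t$ now shows that
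$$
\delta_{j,t'}\le(1-1/t_j)^{t'-1}\theta_j^*+v_j\sum_{i<t'}(1-1/t_j)^{t'-1-i}F_i\le2\theta_j^* .
$$
Since $t\ge t_j\ge2$, we have $(1-1/t_j)^{t-1}\le\frac12$. Therefore $v_j\theta_{j,t}\ge2Z_j-v_j^2S_j\ge0$ for $1\le j\le k$. Using (17) for the remaining coordinates, we conclude that
$$
z_t=\sum_{j\ge0}v_j\theta_{j,t}\ge2Z_k-V_kS_k\ge Z_k .
$$

For a local sample, Markov's inequality gives $\hat a\le4a$ with probability at least $\frac34$. Since $J\le n^{1/3}+1$, the Chernoff bound shows that $\hat p_k<p_k/2$ for some $k\le J$ with probability at most $Je^{-c_0n/(8J^2)}$, which is below $\frac14$ for large $n$. So (14) holds with probability at least $\frac12$, while $z_t\ge0$ always. Hence $\mathbb E\bar f_{T+1,D}(\mathsf x_0)\ge Z_J/2$ and $\mathbb E\tilde f_{T,D}(\mathsf x_0)\ge\frac14$. Jensen's inequality gives (15). ∎

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 1

(i) Assumption 3 always holds with $s=C_0=1$. Since $f_\rho$ is in the closure of $\mathcal H_K$, we can choose $h$ in Proposition 1, depending on $T$, so that $\alpha\to0$. Taking $i=1$ in (8) gives $P_n\ell(e_t)\le C$. For any $U>0$, splitting according to whether $|e_t|\le U$ and using (7) gives
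$$
\tilde{\mathcal E}\le\frac{C\alpha}{w(U+M)}+\frac C{\ell(U)}.
$$
Let $n\to\infty$ and then $U\to\infty$. The right-hand side tends to zero because $\ell$ is unbounded.

(ii) Here constants may depend on $\sigma$. Since $w$ is nonincreasing,
$$
\ell(2^j)-\ell(2^{j-1})\ge\tfrac38\,4^jw(2^j),\qquad\psi^*(2^k)\le\sum_{j\ge k}2^{j+1}w(2^j).
$$
Boundedness of $\ell$ thus implies $\psi^*(0)<\infty$ and $\sum_k2^k\psi^*(2^k)<\infty$. In Section 5.3 take $v_0=0$ and, for $k\ge1$,
$$
Z_k=2^k,\qquad v_k^2=2^{-k},\qquad p_k=c_0\big(k^{-2}+2^k\psi^*(Z_{k-1})\big),\qquad t_k=\frac{\Lambda8^k}{p_k},
$$
where $c_0$ is chosen so that $\sum_kp_k=\frac12$. The times increase because $p_{k+1}\le2p_k$. We have $b_k^2\le C8^{-k}/\Lambda$ and $\mathsf y_k^2\le C/\Lambda$, so the choice is admissible for large $\Lambda$. Moreover, $V_k=2^{1-k}$ and $S_k\le Ca\Lambda4^k$. Hence (13) holds for every $k$ once $a\le\frac12$ is small enough. Proposition 2, applied to $\rho_X$ and to the local samples, gives the three limits.

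It remains to check that $f_\rho$ is in the closure of $\mathcal H_K$. The function $\langle\mathbf e_k,\cdot\rangle/v_k$ equals $1$ at $\mathsf x_0$, equals $b_k/v_k$ at $\mathsf x_k$, and vanishes elsewhere. Since $b_k/v_k\to0$, the closure contains the indicator of $\mathsf x_0$. It therefore contains the indicator of each $\mathsf x_k$, and hence $f_\rho$. ∎

### 6.2 Proof of Theorem 2

We compare the algorithm with least squares gradient descent run on $A$ alone. Only the bound $w(u)\le C(1+|u|)^{-q}$ on the tail is used, so we may assume $2<q<\infty$. In this subsection constants may depend on $A,B,\sigma$, but not on $M$ or on the amplitude $\tau$ introduced below. Set $\nu(t)=e$ for $1\le t\le e^e$, so that $\nu$ is nondecreasing.

On $\mathcal H_K$ define $Lf=\int_Af(x)K_x\,d\rho_X$, and for real $t\ge1$ put
$$
\|f\|_t^2=\int_Af^2d\rho_X+\frac{\|f\|_K^2}t,\qquad\|f\|_{t,*}=\sup_{\|v\|_t\le1}\langle f,v\rangle_K=\|(L+t^{-1}I)^{-1/2}f\|_K,\qquad\kappa_t(x)=\|K_x\|_{t,*}.
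$$
Thus $|f(x)|\le\kappa_t(x)\|f\|_t$. Let $x\mapsto\tilde x$ map $A$ affinely onto $[-1,1]$. Put $\Gamma=0$ on $A$ and $\Gamma(x)=\operatorname{arcosh}|\tilde x|$ on $B$, and set
$$
\gamma=\frac{q/2-1}{q+2}\min_B\Gamma>0,\qquad E_t=e^{-\gamma\nu(t)} .
$$

**Lemma 4.** *We have $\kappa_t\le CE_t^{-0.1}e^{\Gamma\nu(t)}$ on $A\cup B$. Moreover, there is a continuous function $g$ on $A$ such that the sequence $h_1=0$, $h_{t+1}=h_t-\eta\int_A(h_t-g)K_x\,d\rho_X$ satisfies*
$$
|h_t-g|\le CE_t^{0.9}\ \text{ on }A,\qquad h_t\ge E_t^{1.1}e^{\Gamma\nu(t)}-C\ \text{ on }B. \tag{18}
$$

*Proof.* The space $\mathcal H_K$ consists of the functions $f(x)=e^{-x^2/2}\sum_{j\ge0}a_jx^j/\sqrt{j!}$ with $\|f\|_K^2=\sum_ja_j^2<\infty$ [17, Section 4.4]. Dropping the terms with $j\ge J$ changes $f$ on $A\cup B$ by at most
$$
C^J(J!)^{-1/2}\|f\|_K. \tag{19}
$$

*Step 1: evaluation norms.* Fix $0<\zeta<1$ and take $J=\lceil(1+\zeta)\nu(t)\rceil$. Then $\log J!\sim(1+\zeta)\log t$, so (19) is at most $\|f\|_t$ for large $t$. By the inequalities of Nikolskii and Chebyshev, a polynomial $\pi$ of degree less than $J$ satisfies $|\pi(x)|\le CJe^{J\Gamma(x)}\|\pi\|_{L^2(A)}$. Hence $\kappa_t\le CJe^{J\Gamma}$.

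Conversely, let $f$ be $e^{-x^2/2}$ times the Chebyshev polynomial in $\tilde x$ of degree $J=\lfloor(1-\zeta)\nu(t)\rfloor$. Then $|f|\le1$ on $A$ and $|f|\ge ce^{J\Gamma}$ on $B$. Also $\|f\|_K^2\le C^JJ!\le t$ for large $t$. Since $\zeta$ is arbitrary, we have, uniformly in $x$,
$$
\kappa_t\le e^{o(\nu(t))}\ \text{ on }A,\qquad\kappa_t=e^{(\Gamma+o(1))\nu(t)}\ \text{ on }B. \tag{20}
$$
This proves the first assertion.

*Step 2: eigenfunctions.* By analyticity, $L$ is injective. Let $\lambda_0\ge\lambda_1\ge\cdots>0$ be its eigenvalues, with eigenfunctions $\phi_k$ orthonormal in $L^2(A,\rho_X)$. Then $\{\sqrt{\lambda_k}\phi_k\}$ is an orthonormal basis of $\mathcal H_K$, and
$$
\kappa_t^2=\sum_k\frac{t\lambda_k}{1+t\lambda_k}\phi_k^2. \tag{21}
$$
By (19) and the min–max principle, $\lambda_k\le C^{2k}/k!$. Thus $\nu_k:=\nu(1/\lambda_k)\ge(1-o(1))k$. Since $\|\phi_k\|_{1/\lambda_k}^2=2$, (20) gives $\max_A|\phi_k|\le e^{o(\nu_k)}$.

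For every real $x$,
$$
\lambda_ke^{x^2/2}\phi_k(x)=\int_Ae^{xu}e^{-u^2/2}\phi_k(u)\,d\rho_X(u).
$$
By Laguerre's rule of signs [15, Part V], such a Laplace transform has no more real zeros than $\phi_k$ has sign changes in $A$. These sign changes are finite in number, and each is itself a zero of the transform. So $\phi_k$ has no zero in $B$, and we choose its sign so that $\phi_k>0$ on $B$.

*Step 3: the target.* The series $g=\sum_ke^{-\gamma\nu_k}\phi_k$ converges uniformly on $A$, and
$$
h_t=\sum_k\big(1-(1-\eta\lambda_k)^{t-1}\big)e^{-\gamma\nu_k}\phi_k .
$$
On $A$ we have $|h_t-g|\le C\sum_k(1-\eta\lambda_k)^{t-1}e^{-0.98\gamma\nu_k}$. The terms with $\lambda_k\ge t^{-0.98}$ contribute at most $Ce^{-ct^{0.02}}$. The others have $\nu_k\ge(0.98-o(1))\nu(t)$, so each is at most $CE_t^{0.9}e^{-0.03\gamma\nu_k}$. Summing proves the first part of (18).

On $B$ all terms of $h_t$ are nonnegative. Hence, for $t\ge2$, $h_t\ge cE_t\big(\sum_{\lambda_k\ge1/t}\phi_k^2\big)^{1/2}$. With $t'=t^{1-\zeta}$, (21) gives
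$$
\sum_{\lambda_k\ge1/t}\phi_k^2\ge\kappa_{t'}^2-2t^{-\zeta}\kappa_t^2 .
$$
By (20), the last term tends to zero and $\kappa_{t'}=e^{((1-\zeta)\Gamma+o(1))\nu(t)}$. Taking $\zeta\max_B\Gamma<\gamma/10$ proves the second part of (18). ∎

We now prove the theorem. Let $f_\rho=\tau g$ on $A$ and $f_\rho=-M$ on $B$. We will choose $\tau\in(0,1]$ small and then $M\ge\max\{1,\max_A|g|\}$ large. Put $e_t=f_t-f_\rho$ and $\delta_t=f_t-\tau h_t$. Then $\delta_1=0$ and
$$
\delta_{t+1}=(I-\eta L)\delta_t+\eta\xi_t,\qquad\xi_t=\int_A\big(e_t-\psi(e_t)\big)K_x\,d\rho_X-\int_B\psi(e_t)K_x\,d\rho_X .
$$
We claim that $\|\delta_t\|_t\le\tau E_t^{1.5}$ for all $t$.

Suppose that this holds at all indices $i<t$. Then $|\delta_i|\le C\tau E_i^{1.4}e^{\Gamma\nu(i)}$ pointwise. For large $M$, (18) yields
$$
|e_i|\le C\tau E_i^{0.9}\ \text{ on }A,\qquad e_i\ge\frac M2+\frac\tau2E_i^{1.1}e^{\Gamma\nu(i)}\ \text{ on }B. \tag{22}
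$$
On $A$, condition (1) gives $|e_i-\psi(e_i)|\le Ce_i^2\le C\tau^2E_i^{1.8}$. On $B$, we write $\psi(e_i)\le Ce_i^{1-q/2}e_i^{-q/2}$ and use one term of (22) for each factor. By the choice of $\gamma$,
$$
\psi(e_i)\kappa_i\le CM^{1-q/2}\tau^{-q/2}E_i^{-0.55q-0.1}e^{-(q/2-1)\Gamma\nu(i)}\le CM^{1-q/2}\tau^{-q/2}E_i^{1.8}.
$$
Since $q>2$, taking $M$ large in terms of $\tau$ gives
$$
\|\xi_i\|_{i,*}\le C\tau^2E_i^{1.8}. \tag{23}
$$
By the spectral theorem,
$$
\big\|(L+t^{-1}I)^{1/2}(I-\eta L)^{t-1-i}(L+i^{-1}I)^{1/2}\big\|\le C\Big(\frac1{t-i}+\frac1{\sqrt{i(t-i)}}\Big).
$$
The right-hand side sums to $O(t^{-0.05})$ over $i\le t^{0.9}$, and to $O(\log t)$ over all $i<t$. For $i>t^{0.9}$ we have $E_i^{1.8}\le CE_t^{1.6}$. Therefore
$$
\|\delta_t\|_t\le C\tau^2\big(t^{-0.05}+E_t^{1.6}\log t\big)\le C'\tau^2E_t^{1.5}.
$$
Choosing $\tau\le1/C'$ closes the induction. Since $1.1\gamma<\min_B\Gamma$, (22) implies (4).

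For a local sample, $\xi_i$ has the additional term $(P-P_n)[\psi(e_i)K_x]$. By Lemma 1, for $i\le n^k$ its norm $\|\cdot\|_{i,*}$ is at most
$$
\sup\big\{|(P-P_n)[\psi(f-f_\rho)v]|:\ \|f\|_K\le Mn^{k/2},\ \|v\|_{n^k}\le1\big\}.
$$
The functions $\psi(f-f_\rho)v$ are bounded by $n^{o(1)}$, because $\psi$ is bounded and (20) holds. Both $f$ and $v$ have RKHS norms polynomial in $n$, and so is the Lipschitz constant of $\psi$ on the relevant range. Apply (19) with $J=O(\log n)$ and round the remaining coefficients. This gives a uniform $n^{-1}$-net of the class with $e^{O(\log^2n)}$ elements.

By Hoeffding's inequality, for large $n$ the supremum is at most $n^{-1/3}$ with probability at least $1-e^{-n^{1/4}}$. For large $n$ we also have $n^{-1/3}\le\tau^2E_i^{1.8}$ for all $i\le n^k$. Thus the additional term raises the constant in (23) by at most one, which we allow for when choosing $\tau$. The induction then applies to the local iterates, and a union bound over the machines completes the proof. ∎

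### 6.3 Proof of Theorem 3

**Upper bounds.** For $h=(L_K+T^{-1}I)^{-1}L_Kf_\rho$, the spectral theorem gives $\|h-f_\rho\|_\rho^2+\|h\|_K^2/T\le T^{-2r}$. So Proposition 1 applies with $\alpha=3T^{-2r}$, and $\|e_t\|_\infty\le R:=CT^\beta$, where we take $C\ge1$.

*Case 1: $q\beta\le1$.* Here $w(|u|+M)\asymp(1+|u|/\sigma)^{-q}$. Define $\Phi(u)=\ell(u)(1+|u|/\sigma)^q/u^2$. This function is comparable to $1$ if $q<2$, to $\log(2+|u|/\sigma)$ if $q=2$, and to $(1+|u|/\sigma)^{q-2}$ if $q>2$. Hence $c\le\Phi(u)\le C\Phi(R)$ for $0<|u|\le R$.

By (7), some $i\le T$ has $P_n\ell(e_i)\le C\alpha\Phi(R)$. By (8), a bound of the same form holds for $e_{T+1}$. Since $u^2/\ell(u)$ is nondecreasing in $|u|$,
$$
\bar{\mathcal E}\le C\alpha\Phi(R)\frac{R^2}{\ell(R)}=C\alpha(1+R/\sigma)^q\le CT^{-2r}Q .
$$
For $1\le|u|\le R$ we have $u^{-2}(1+|u|/\sigma)^q\le C(1+R^{q-2}\sigma^{-q})$. For $|u|\le1$ we have $w(|u|+M)\ge c$. Thus (7) also gives
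$$
\tilde{\mathcal E}\le C\alpha(1+R^{q-2}\sigma^{-q})\le C(T^{-2r}+Q/T).
$$

*Case 2: $q\beta>1$.* Let $T_0=\min\{T,\lceil\sigma^{1/\beta}\rceil\}$, so that $Q\asymp T/T_0$ and $\sigma\ge cT_0^\beta$. Apply Proposition 1 a second time, with $T_0$ in place of $T$. It gives $\|e_t\|_\infty\le C_1\sigma$ for $t\le T_0$. Since $w(|u|+M)\ge c$ for $|u|\le C_1\sigma$, some $i\le T_0$ has $P_n\ell(e_i)\le CT_0^{-2r}$. Then (8) yields
$$
P_n\ell(e_t)\le CT_0^{-2r}\qquad\text{for }T_0\le t\le T+1 .
$$
As $\ell(u)\ge c\min\{u^2,\sigma^2\}$, it follows that
$$
\bar{\mathcal E}\le C\max\{1,R^2/\sigma^2\}\,T_0^{-2r}\le C(T/T_0)^{2\beta}T_0^{-2r}\le CT^{-2r}Q .
$$
Likewise, $P_n(|e_t|>C_1\sigma)\le C\sigma^{-2}T_0^{-2r}\le C/T_0$ for every $t\le T$. Using (7) on the complementary set gives $\tilde{\mathcal E}\le C(T^{-2r}+1/T_0)$. This proves (5).

**Lower bounds.** First take a one-point space with $K=1/(2T)$ and $y=(2T)^{-r}$. This pair belongs to $\mathcal P$, and the iterates stay in $[0,y/2]$ up to time $T+1$. So both worst-case errors are at least $cT^{-2r}$.

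For the remaining terms we use Section 5.3. If $q=\infty$, replace it by a finite number larger than $1/\beta$. This leaves $Q$ unchanged, and in all cases
$$
\psi^*(u)\le C\sigma(1+u/\sigma)^{1-q}\qquad(u\ge0). \tag{24}
$$
Let $Q'=Q$ if $q\beta\ne1$, and $Q'=Q/\log^q(2T)$ otherwise. For a large constant $\Lambda$, set $t_1=\Lambda T/Q'$. Since $Q\le CT$, we have $t_1\ge c\Lambda$.

If $t_1>T/2$, then $Q'<2\Lambda$ and the one-point example suffices. So assume $t_1\le T/2$. For large $\Lambda$ this forces $T^\beta\ge\sigma$, whence $Q\asymp(T^\beta/\sigma)^{\min\{q,1/\beta\}}$. Put $t_k=2^{k-1}t_1$, and define $J$ by $t_J\le T+1<t_{J+1}$. Choose
$$
a=\frac{c_1}{t_1},\qquad p_k=\frac1{4k^2},\qquad Z_k=\begin{cases}\sigma2^{k/q},&1\le k<J,\\ \sigma2^{J/q}+T^\beta/\Lambda,&k\ge J.\end{cases}
$$
By (24), $S_k\le Cc_1\sigma\sum_{j\le k}2^{j/q}\le Z_k$ for $1\le k\le J$, provided $c_1\le1$ is small. Thus (13) holds for any allowed choice of the $v_k$.

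Let $\Sigma=\sum_{k\ge1}Z_kt_k^{-\beta}$. Since $t_J>T/2$,
$$
\Sigma\le C\sigma t_1^{-\beta}\sum_{k=1}^J2^{k(1/q-\beta)}+\frac C\Lambda .
$$
The first term is bounded as follows:

- if $q\beta<1$, by $C\sigma(T/t_1)^{1/q}T^{-\beta}\le C\Lambda^{-1/q}$;
- if $q\beta>1$, by $C\sigma t_1^{-\beta}\le C\Lambda^{-\beta}$;
- if $q\beta=1$, by $C\sigma t_1^{-\beta}\log(2T)\le C\Lambda^{-\beta}$.

In each case $\Sigma\le C\Lambda^{-\beta}$. Set $v_0^2=\frac12$ and $v_k^2=Z_kt_k^{-\beta}/(2\Sigma)$. Then $(\theta_k^*)^2=32\Sigma Z_kt_k^\beta$, so
$$
\sum_kp_k\mathsf y_k^2\mu_k^{-2r}=\sum_k\mu_k^{2\beta}(\theta_k^*)^2\le C\Sigma^2. \tag{25}
$$
Since $\mu_k\le C2^{-k}/\Lambda$, we get $b_k^2\le Ck^22^{-k}/\Lambda$ and $\mathsf y_k^2\le Ck^2\mu_k^{2r}\Sigma^2$. The choice is therefore admissible for large $\Lambda$, and Assumption 1 holds.

To verify Assumption 2, let $L_0$ be the operator on $L^2_{\rho_X}$ that multiplies by $\mu_k$ at $\mathsf x_k$ for $k\ge1$, and by zero elsewhere. For a function $g$ with values $g_k=g(\mathsf x_k)$, the identity $\sum_{k\ge1}v_k^2=v_0^2$ gives
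$$
\langle g,L_0g\rangle_\rho=\sum_{k\ge1}(p_kb_kg_k)^2\le2\sum_{k\ge1}(p_kb_kg_k+av_kg_0)^2+2(av_0g_0)^2=2\langle g,L_Kg\rangle_\rho .
$$
Since $2r<1$, the Löwner–Heinz inequality yields $L_0^{2r}\preceq2^{2r}L_K^{2r}$. By Douglas' lemma [3], $L_0^r=L_K^rU$ for an operator $U$ with $\|U\|\le2^r$. By (25), $f_\rho=L_0^ru$ with $\|u\|_\rho\le C\Sigma$. So Assumption 2 holds for large $\Lambda$.

For Assumption 3, write $\mathcal N(\lambda)=\sum_x\rho_X(\{x\})\langle K_x,(L_K+\lambda I)^{-1}K_x\rangle_K$. Using $L_K\succeq\rho_X(\{x\})K_x\otimes K_x$ in each term, we find, for large $\Lambda$,
$$
\mathcal N(\lambda)\le\frac a{a+\lambda}+\sum_k\frac{\mu_k}{\mu_k+\lambda}\le\lambda^{-s}\Big(a^s+\sum_k\mu_k^s\Big)\le\lambda^{-s}.
$$

The pair thus belongs to $\mathcal P$. Since $a\asymp Q'/T$ and $Z_J\ge T^\beta/\Lambda$, (15) gives the lower bounds $cT^{-2r}Q'$ and $cQ'/T$. Together with the one-point example, this proves the theorem. ∎

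For Remark 2, let $q\beta>1$, and take $t_1=\Lambda\sigma^{1/\beta}$ and $Z_k=\sigma2^{k/q}$ for all $k\ge1$. The same verification applies, (13) holds for every $k$, and nothing depends on $T$.

### 6.4 Proof of Theorem 4

Update (3) is gradient descent for the loss $\int_y^u\psi(\Pi v-y)\,dv$. This loss is nonnegative, equals $\ell(y)$ at $u=0$, and has a Lipschitz derivative in $u$ with slope at most $1$. The proof of Lemma 1 therefore applies to it.

Now put $e=\Pi f(x)-f_\rho(x)$. Steps 1–3 in the proof of Proposition 1 use only that $e$ is a $1$-Lipschitz function of $f(x)$, so (12) remains valid. Since $|y|\le M$, we have $\psi(\Pi f-y)(f-\Pi f)\ge0$, and hence
$$
\psi(\Pi f-y)(f-h)\ge\psi(e-\epsilon)(e-d).
$$
Step 4 thus goes through with its first identity replaced by an inequality. Here $w(e-\epsilon)\ge w_1(2M)$, so $T^{-1}\sum_{t\le T}P_ne_t^2\le C\alpha$. Moreover $\varphi_1=e^2$, so Lemma 3 and Jensen's inequality give $\mathbb E\|\tilde f_{T,D}-f_\rho\|_\rho^2\le C\alpha$. The choices of $\alpha$ in Sections 6.1 and 6.3 prove the two assertions. ∎

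## Appendix

**Proof of Lemma 1.** By (1), $\psi$ is locally Lipschitz and $\psi'(u)=w(u)+uw'(u)\le1$ almost everywhere. Hence $\ell(u+v)\le\ell(u)+\psi(u)v+v^2/2$. Since $K(x,x)\le1$ and $\eta\le1$, step $t$ lowers the empirical risk by at least $\frac12\|f_{t+1,D_j}-f_{t,D_j}\|_K^2$. The risk is nonnegative and initially at most $M^2/2$. The last assertion follows from the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** By symmetry, $|f_\rho(x)\pm\epsilon|\le M$, so $|\epsilon|\le M$. By Khintchine's representation, the conditional law of $\epsilon$ is a mixture of uniform laws on $[-b,b]$ with $0\le b\le M$. The case $b=0$ is immediate. For $u,b>0$, oddness of $\psi$ gives
$$
\frac1{2b}\int_{u-b}^{u+b}\psi(v)\,dv=\frac1{2b}\int_{|u-b|}^{u+b}vw(v)\,dv,\qquad\text{while}\qquad\frac1{2b}\int_{|u-b|}^{u+b}v\,dv=u .
$$
On the last range of integration, $w(u+M)\le w(v)\le1$. Negative $u$ is handled by symmetry. ∎

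**Proof of Lemma 3.** Let $\mathfrak R(u)$ be the expected Rademacher average of $\{\varphi_f:\|f\|_K\le R,\ P\varphi_f^2\le u\}$. We claim that
$$
\mathfrak R(u)\le C_b\Big(R^su^{(1-s)/2}n^{-1/2}+(R^{2s}/n)^{1/(1+s)}\Big). \tag{26}
$$
For $s=1$ this follows from the contraction principle.

Let $s<1$. Assumption 3 implies that the $i$-th eigenvalue of $L_K$ is at most $(2C_0/i)^{1/s}$. By [18, Theorem 15], the $i$-th entropy number of the unit ball of $\mathcal H_K$ in $L^2_{\rho_X}$ is then $O(i^{-1/(2s)})$. By [17, Corollary 7.31], the same holds in expectation in $L^2(P_n)$. The Lipschitz property bounds the expected empirical entropy numbers of our class by $C_bRi^{-1/(2s)}$. For a uniformly bounded class with this entropy bound and second moments at most $u$, (26) is [17, Theorem 7.16].

The right-hand side of (26) is a sub-root function of $u$, with fixed point $u^*\le C_b(R^{2s}/n)^{1/(1+s)}$. Theorem 3.3 of [1] applies to bounded classes with $P\varphi_f^2\le bP\varphi_f$. It states that each of the two inequalities in the lemma holds uniformly with probability at least $1-e^{-z}$, with remainder $C_b(u^*+z/n)$. Take $z=2\log n$. ∎
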